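# Greedily optimal denoising networks select what they reactivate by dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy path-integrating networks have been argued to sample their waking activity during quiescence, because their greedily optimal update becomes a Langevin step once input is removed and the noise variance is doubled. Waking behavior, however, mixes activities of different dimension: an animal rests at points, follows routes, and explores areas. We ask how reactivation divides its time among them. We consider a smooth positive density on a smooth closed neural manifold, together with smooth positive densities on finitely many disjoint closed submanifolds of lower dimension. For every ratio $c$ of quiescent to waking noise variance, we find the limit of the stationary quiescent distribution as the timestep tends to zero. If $c>1$, only the diffuse component is reactivated, however rare it was during waking. If $c<1$, only the components of lowest dimension are reactivated. If $c=1$, every component except the diffuse one survives, with a weight that includes its codimension as a factor. Hence no fixed noise level reproduces such a waking distribution. We also obtain the sharp rates of this selection, including logarithmic factors.

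## 1 Introduction

In sleep, the head direction system moves along the ring of states that it uses while awake (Peyrache et al., 2015), and grid cell activity stays on its waking torus (Gardner et al., 2022). Krishna et al. (2024) proposed that such reactivation is a by-product of noise correction. Their greedily optimal network applies the posterior-mean denoiser at every timestep. Without input, and with doubled noise variance, this update is a Langevin step for the waking distribution. They conclude that quiescent and waking activity have the same steady-state distribution, and that other noise levels change only its temperature.

This argument has an unusual feature. The smoothing variance of the waking distribution and the Langevin step size are the same number, $\sigma^2\Delta t$. Shrinking the timestep therefore never makes the step small relative to the sharpest features of the distribution. Such features arise from ordinary behavior: a resting place contributes an atom, and a habitual route contributes a measure on a curve.

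Earlier theory does not cover this situation. One line of work extends the Langevin account of replay to leakage, adaptation and momentum, retaining the steady-state claim for stationary stimuli (Casco-Rodriguez et al., 2026a,b). Another studies sampling with denoisers. It includes score estimation and Langevin sampling of smoothed distributions (Alain & Bengio, 2014; Block et al., 2020), as well as a step size tied to the smoothing variance for regular densities (Hyvärinen, 2025). For singular distributions, the closest results describe a single denoising step (Beyler & Bach, 2025) or the small-noise score (Brosse & Dalalyan, 2026). To our knowledge, the stationary law of the iterated dynamics has not been determined when components of different dimension touch.

Here we determine it, as $\Delta t\to0$, for smooth positive densities on a closed manifold and on disjoint closed submanifolds of it. Write $\varepsilon^2=\sigma^2\Delta t$, and multiply the noise variance by $c$ during quiescence. The time spent on a component of codimension $k$, relative to the time spent wandering freely, is of exact order
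$$\varepsilon^{\,k(1-1/c)}\,\big(\log(1/\varepsilon)\big)^{(1+1/c)/2}.$$
A change of temperature would instead give $\varepsilon^{k(1-2/c)}$. The difference arises because the denoiser returns every state within about $\varepsilon\sqrt{2k\log(1/\varepsilon)}$ to the component, so that escape requires one large noise increment. In particular, doubled noise reproduces exactly the absolutely continuous part of the waking distribution, renormalized, and discards the rest.

## 2 Mathematical results

### 2.1 Setup and variables

Let $M\subset\mathbb R^N$ be the set of noiseless network states, written $\mathbf D^\dagger f(\mathbf s)$ by Krishna et al. We assume that $M$ is a smooth, connected, closed (compact and boundaryless) submanifold of dimension $d\ge1$. Let $S_1,\dots,S_n$, with $n\geq 1$, be pairwise disjoint, smooth, connected, closed submanifolds of $M$, of codimensions $k_i\in\{1,\dots,d\}$. We call them *strata*. The waking distribution is the probability measure
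$$\mu=\rho\,\mathrm{vol}_M+\sum_{i=1}^n w_i\,\mathrm{vol}_{S_i},\tag{1}$$
where $\rho$ and the $w_i$ are smooth and positive. A single point has volume one.

The noisy waking density is $p=\mu*\mathcal N(0,\varepsilon^2I)$. The map $m(y)=y+\varepsilon^2\nabla\log p(y)$ is the posterior mean of the noiseless state given $y$ (Miyasawa, 1961). The quiescent dynamics of the network state $Y$ are
$$X=m(Y),\qquad Y'=X+\sqrt c\,\varepsilon\,\xi,\qquad \xi\sim\mathcal N(0,I),\tag{2}$$
where a prime denotes the next timestep. Krishna et al. prescribe $c=2$, and also simulate $c=1$.

Since $m$ is bounded, Doeblin's condition gives a unique stationary law, and we always work in stationarity. Let $\Pi$ be a measurable nearest-point map onto $M$, and let $\pi_\varepsilon$ be the law of the represented state $Z=\Pi(X)$.

Put $\ell=\log(1/\varepsilon)$. A state is *captured* by $S_i$ if it lies in
$$C_i=\{z\in M:\operatorname{dist}_M(z,S_i)\le\varepsilon/\ell\}.$$
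It is *free* if no stratum captures it. Let $F$ be the probability that $Z$ is free.

Let $H$ be the first positive value of a random walk started at zero with $\mathcal N(0,c)$ steps. The odds of capture will be governed by
$$\lambda_k=\frac{c^{k/2}}{\sqrt{2c}\;\mathbb EH^{1/c}}\,(2\pi\varepsilon^2)^{\frac k2(1-\frac1c)}\,(2k\ell)^{\frac12(1+\frac1c)}.\tag{3}$$
We also use the operators
$$\mathcal L=\tfrac c2\Delta_M+\nabla\log\rho\cdot\nabla,\qquad \mathcal L_{S_i}=\tfrac c2\Delta_{S_i}+\nabla\log w_i\cdot\nabla .$$
The finite measures annihilating their ranges are the multiples of $\rho^{2/c}\mathrm{vol}_M$ and $w_i^{2/c}\mathrm{vol}_{S_i}$, respectively.

Constants may depend on $M$, $\mu$ and $c$. The notation $\tilde O$ hides powers of $\ell$, and $O(\varepsilon^\infty)$ means smaller than every power of $\varepsilon$.

The analysis has four steps. We describe one update, compute the rate at which a stratum releases the state, balance that rate against capture, and solve the resulting equations.

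### 2.2 Deriving the one-step dynamics

**Lemma 1.** *With probability $1-O(\varepsilon^\infty)$, we have $\operatorname{dist}(X,M)\le C\varepsilon^2\ell^2$.*

*Proof.* Let $\tau$ be the reach of $M$. Suppose $\operatorname{dist}(y,M)\le\tau/2$, and put $z=\Pi y$. A point $\tilde z\in M$ lies within $|\tilde z-z|^2/(2\tau)$ of the tangent plane at $z$ (Federer, 1959). Therefore
$$\tfrac12|\tilde z-z|^2\le|y-\tilde z|^2-|y-z|^2\le\tfrac32|\tilde z-z|^2 .$$
The ball of radius $\varepsilon$ about $z$ has $\mu$-mass at least $\varepsilon^d/C$. So the posterior gives mass $O(\varepsilon^\infty)$ to points farther than $\varepsilon\ell$ from $z$, and its mean is within $C\varepsilon^2\ell^2$ of $M$.

It remains to bound $q=\mathbb P(\operatorname{dist}(X,M)>\tau/4)$. For every $y$, the trace of the posterior covariance equals $\varepsilon^2\operatorname{div}m(y)$, and it is at least $\operatorname{dist}(m(y),M)^2$. Gaussian integration by parts gives
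$$\mathbb E[\operatorname{dist}(X',M)^2\mid X]\le\frac{\varepsilon}{\sqrt c}\,\mathbb E[\xi\cdot m(Y')\mid X]\le C\varepsilon .$$
Markov's inequality and stationarity now yield $q\le C\varepsilon q+O(\varepsilon^\infty)$. ∎

From now on, pointwise estimates are uniform over $X$ satisfying Lemma 1 and over $\sqrt c\,|\xi|\le\ell$. For a function $\varphi$ on $M$, define
$$\mathcal G\varphi=\mathbb E\big[\varphi(Z')-\varphi(Z);\ \sqrt c\,|\xi|\le\ell\ \big|\ X\big],$$
and set $\mathcal G\varphi=0$ for the exceptional $X$. If $|\varphi|$ is bounded by a power of $1/\varepsilon$, stationarity gives
$$\mathbb E\,\mathcal G\varphi=O(\varepsilon^\infty).\tag{4}$$

Fix a stratum $S$ and drop its index. In a small tube around it, let $r(z)$ be the geodesic distance to $S$ and $s(z)$ the nearest point of $S$. Set
$$x=r/\varepsilon,\qquad R=\sqrt{2k\ell},\qquad t=x-R,\qquad \Omega(y)=\frac{w}{\rho}(s(Z))\,(2\pi)^{-k/2}e^{(R^2-y^2)/2}.$$

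**Lemma 2.**

*(a) If $Z$ is farther than $3\varepsilon\ell$ from every stratum, then $Z'=\exp_Z(\varepsilon u)$ with*
$$u=\sqrt c\,\xi^\top+\varepsilon\nabla\log\rho(Z)+c\varepsilon\,\Gamma(\xi^\top,\xi^\perp)+\tilde O(\varepsilon^2).$$
*Here $\xi^\top$ and $\xi^\perp$ are the tangent and normal parts of $\xi$, and $\Gamma$ is a bounded bilinear map. In particular, $\mathcal G\varphi=\varepsilon^2\mathcal L\varphi+\tilde O(\varepsilon^3)$ there for $\varphi$ bounded in $C^3$.*

*(b) Suppose $x\le3\ell$. Let $v,v',\xi_k\in\mathbb R^k$ be the components of $(Z-s(Z))/\varepsilon$, $(Z'-s(Z))/\varepsilon$ and $\xi$ in the normal space of $S$ in $M$ at $s(Z)$. Then $x=|v|+\tilde O(\varepsilon)$, $x'=|v'|+\tilde O(\varepsilon)$, and*
$$v'=\frac{v^\circ}{1+\Omega(|v^\circ|)}+\tilde O(\varepsilon),\qquad v^\circ=v+\sqrt c\,\xi_k.\tag{5}$$

*(c) Let $\psi$ be smooth on $S$. Then $\mathcal G(\psi\circ s)=\tilde O(\varepsilon^2)$ for $x\le3\ell$. If $Z$ is captured by $S$, then $\mathcal G(\psi\circ s)=\varepsilon^2\mathcal L_S\psi(s(Z))+o(\varepsilon^2)$.*

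*Proof.* Let $V$ be $M$ or $S$, with nearest-point map $\Pi_V$. Let $p_V$ and $m_V$ be the smoothed density and denoiser of the corresponding term in (1). In a fixed tube around $V$, Laplace's method gives
$$p_V(y)=(2\pi\varepsilon^2)^{-(N-\dim V)/2}\,e^{-\operatorname{dist}(y,V)^2/2\varepsilon^2}\,\big(b_V(y)+O(\varepsilon^2)\big).$$
The error bound holds in $C^1$, and $b_V$ is a smooth positive extension of the density on $V$. (See Brosse & Dalalyan, 2026, for such expansions in greater generality.) Hence
$$m_V(y)=\Pi_Vy+\varepsilon^2\nabla\log b_V(y)+O(\varepsilon^4).\tag{6}$$
For $z\in V$ we also have the Taylor expansion
$$\Pi_V(z+h)=\exp^V_z\big(h^\top+\Gamma_V(h^\top,h^\perp)+O(|h|^3)\big),\tag{7}$$
where $\Gamma_V$ is given by the shape operator.

In case (a), the proof of Lemma 1 shows that the strata have posterior weight $O(\varepsilon^\infty)$. The vector $X-Z$ is normal to $M$ and of size $\tilde O(\varepsilon^2)$. The claim follows from (6) and (7) with $V=M$.

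In case (b), all points involved lie within $\tilde O(\varepsilon)$ of $s(Z)$. There, $M$ and $S$ differ from their tangent planes by $\tilde O(\varepsilon^2)$. Thus
$$\operatorname{dist}(Y',S)^2-\operatorname{dist}(Y',M)^2=\varepsilon^2\big(|v^\circ|^2+\tilde O(\varepsilon)\big).$$
Since $e^{R^2/2}=\varepsilon^{-k}$, it follows that $p_S/p_M=\Omega(|v^\circ|)(1+\tilde O(\varepsilon))$ at $Y'$. Moreover,
$$X'=m_S+\vartheta\,(m_M-m_S)+O(\varepsilon^\infty),\qquad\vartheta=\frac{p_M}{p_M+p_S}.$$
Together with (6), this proves (5).

For (c), note that the acceleration of a geodesic of $M$ is normal to $M$. Hence $X-s(Z)$ is normal to $S$ up to $\tilde O(\varepsilon^3)$, and likewise $s(Z')=\Pi_SX'+\tilde O(\varepsilon^3)$. By (7), the mean of $\psi(\Pi_SY')-\psi(s(Z))$ is $\frac c2\varepsilon^2\Delta_S\psi+\tilde O(\varepsilon^3)$.

The vector $m_M-m_S$ has length $\tilde O(\varepsilon)$, and its component along $S$ is $\tilde O(\varepsilon^2)$. Therefore
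$$\Pi_SX'=\Pi_SY'+\varepsilon^2\nabla\log w+\vartheta\,\tilde O(\varepsilon^2)+\tilde O(\varepsilon^3).$$
This proves the first claim. From a captured state, the event $|v^\circ|>R/2$ has probability at most a positive power of $\varepsilon$. On its complement, $\vartheta\le C\varepsilon^{3k/4}$. This proves the second claim. ∎

By (5), the next state is captured whenever $|v^\circ|\le R-\delta$, for any fixed $\delta>0$ and small $\varepsilon$. When $|v^\circ|\ge R+\delta$, the stratum displaces $v^\circ$ by only $o(1)$. Near $x=R$, the coordinate $t$ therefore behaves like a Gaussian random walk killed on the negative half-line. A related capture scale appears for noiseless iteration of a denoiser in López Amado et al. (2026).

### 2.3 Computing the release rate

We use ladder heights to describe this boundary, as in corrected diffusion approximations (Siegmund, 1979). Let $\zeta\sim\mathcal N(0,c)$, and write
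$$\mathcal KP(t)=\mathbb E[P(t+\zeta);\ t+\zeta>0].$$
Let $U(t)=\sum_{j\ge0}\mathbb P(H_1+\dots+H_j\le t)$, where the $H_j$ are independent copies of $H$. Define the continuous function
$$W(t)=\begin{cases}\mathbb EH\cdot U(t),&t\ge0,\\ \mathbb EH\cdot\mathbb P(H>-t),&t<0.\end{cases}$$

We need three classical facts.

1. Spitzer's formula gives $\mathbb EH=\sqrt{c/2}$ (Feller, 1971, Ch. XVIII).
2. We have $\mathcal KW=W$ on $\mathbb R$. For $t\ge0$, this is harmonicity of the renewal function for the killed walk (Bertoin & Doney, 1994). For $t<0$, it is the duality identity $\mathbb P(H>u)=\int\mathbb P(\zeta>u+y)\,U(dy)$ (Feller, 1971, Ch. XII). This identity also shows that $H$ has a density and Gaussian tails.
3. For a positive variable with a density and an exponential moment, $U(t)-t/\mathbb EH$ converges exponentially fast to a constant (Stone, 1965).

We can therefore fix $\beta\in(0,1/12]$ such that $e^{c\beta^2/2}\le3/2$ and
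$$W(t)=t+\text{const}+O(e^{-2\beta t})\quad(t\geq0),\qquad W(t)=O(e^{-2\beta|t|})\quad(t<0).\tag{8}$$

We also need a strict supersolution. Put $B(t)=K-e^{-\beta t}$ for $t\ge0$, and $B(t)=(K-1)e^{\beta t}$ for $t<0$. For a sufficiently large constant $K\ge5$,
$$\mathcal KB<B\quad\text{on }\mathbb R.\tag{9}$$
Indeed, for $t<0$ we have $\mathcal KB\le\frac K2e^{-t^2/2c}\le\frac{3K}4e^{\beta t}$. For $t\ge0$,
$$\mathcal KB-B=-K\,\mathbb P(\zeta\le-t)+e^{-\beta t}\big(1-\mathbb E[e^{-\beta\zeta};\zeta>-t]\big).$$
The last bracket is negative for large $t$, and the choice of $K$ handles the remaining compact interval.

Let $\omega$ be the area of the unit sphere in $\mathbb R^k$, so that $\omega=2$ when $k=1$. Set
$$\kappa=\varepsilon^kR^{k-1},\qquad I[P]=\int_0^\infty P(-u)\,u^{1/c-1}\,du .$$
Then $I[W]=c\sqrt{c/2}\;\mathbb EH^{1/c}$.

**Lemma 3.** *Let continuous functions $P_\varepsilon$ converge locally uniformly to $P$. Suppose that $|P_\varepsilon(t)|\le C(1+t)$ for $t\ge0$ and $|P_\varepsilon(t)|\le Ce^{\beta t}$ for $t<0$. Uniformly over states captured by $S$,*
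$$\mathcal G\big(P_\varepsilon(t)\mathbf 1_{\rm free}\big)=\frac{c\,\omega\kappa}{2\lambda_k}\Big(\frac\rho w\Big)^{1/c}(s(Z))\left(\frac{I[P]}{I[W]}+o(1)\right).$$
*If $k=1$, each side of $S$ contributes asymptotically one half.*

*Proof.* Put $y=|v^\circ|$. Values $y\le R-1$ lead to capture. Values $y>2R$ contribute $\tilde O(e^{-3R^2/2c})$, which is negligible because $\kappa/\lambda_k$ is a constant times a power of $R$ times $e^{-R^2/2c}$.

Since $|v|\le2/\ell$ and $R/\ell\to0$, the density of $v^\circ$ on the remaining shell is $1+o(1)$ times the centered Gaussian density. Substitute $u=R\,\Omega(y)$. The radial measure $\omega(2\pi c)^{-k/2}y^{k-1}e^{-y^2/2c}\,dy$ becomes
$$\omega(2\pi c)^{-k/2}\,y^{k-2}\left(\frac\rho w\,\frac{(2\pi\varepsilon^2)^{k/2}}R\right)^{1/c}u^{1/c-1}\,du .$$
By (5), $t'=y/(1+u/R)-R+\tilde O(\varepsilon)$. For fixed $u$, we have $y-R\to0$ and $t'\to-u$, and $Z'$ is eventually free.

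To justify dominated convergence, first note that $y/R\in[1/2,2]$. For $u\le1$, we have $|t'|\le C(1+|\log u|)$. For $u\ge1$, we have $t'\le C-\min(u,R)/2$. A free next state requires $u\le2R^4$, so in that case $|P_\varepsilon(t')|\le Ce^{-\beta u^{1/4}/4}$. Taking the limit and using (3) gives the formula. The last assertion follows from symmetry of the centered Gaussian. ∎

Taking $P_\varepsilon=B$ shows that a captured state is released with probability at least $\varepsilon^C$. By stationarity, $F$ is also at least a power of $\varepsilon$. The error in (4) thus remains negligible after division by $F$.

### 2.4 Balancing capture against release

We now extend $W$ to test functions on the whole manifold. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Write $\chi_a(r)=\chi(r/a)$ and $A_a=|\chi_a'(r)|\,r^{1-k}$. For $\Lambda>0$ and $\eta\in(0,1]$, define
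$$g_\pm(x)=\int_R^{\max(x,R)}(R/y)^{k-1}\,e^{\mp\Lambda(\varepsilon y-1/y)}\,\chi_a(\varepsilon y)\,dy,$$
$$\varphi_\pm=g_\pm(x)+W(t)-t_+\pm\eta B(t)\qquad(\varepsilon/\ell<r\le a).$$
Set $\varphi_\pm=0$ on states captured by $S$. Outside the tube $r\leq a$, extend each function by its value at $r=a$. Then $\mathcal G\varphi_\pm=0$ outside the tube $r\le2a$.

**Lemma 4.** *There are $\Lambda,a_0>0$ with the following property. For each $a\le a_0$ and $\eta\in(0,1]$, there is $b>0$ such that, uniformly over free states with $r\le2a$,*
$$\pm\Big(\mathcal G\varphi_\pm+\tfrac c2\kappa A_a\,e^{\mp\Lambda r}\Big)\le-b\,e^{-\beta|t|}-\kappa\,\mathbf 1_{r\le a/2}+o(\kappa).\tag{10}$$

*Proof.* We take $a_0\le1/3$ small enough that the tubes of radius $3a_0$ around the strata are smooth and disjoint, and that $\Lambda a_0\le1/2$. We divide the states into three regions using a large constant $T=T(\eta)$.

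*The region $|t|\le T$.* Apply (5), with $\zeta$ the radial component of the noise. In the limit, the next state is captured if $t+\zeta<0$, and it has $t'=t+\zeta$ otherwise. Also $g_\pm(R+t)\to t_+$ locally uniformly, and $|\varphi_\pm(Z')|\le C(1+T+|\xi|)$. Hence
$$\pm\mathcal G\varphi_\pm\longrightarrow\eta(\mathcal KB-B)$$
uniformly in this region. The limit is strictly negative by (9).

*The region $t<-T$.* The next state is captured unless $\sqrt c\,|\xi|>|t|-2$. So the mean of $\varphi_\pm(Z')$ is $O(e^{-2\beta|t|})$. By (8), $\pm\mathcal G\varphi_\pm\le-\eta e^{-\beta|t|}$ once $T$ is large.

In these two regions $A_a=0$ and $\kappa=o(e^{-\beta|t|})$, so (10) follows.

*The region $t>T$.* Write $g=g_\pm$. We claim that the contribution of $g$ is
$$\mathcal Gg=\tfrac c2\Big(g''+\frac{k-1}xg'\Big)+O\big((\varepsilon+x^{-2})g'\big)+O(e^{-2\beta t})+o(\kappa),\tag{11}$$
where, for small $\varepsilon$, the constants in the two $O$ terms do not depend on $\Lambda$, $a$ or $T$.

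For $r\le a/2$, we have $|g''|\le Cg'/x$ and $|g'''|\le Cg'/x^2$. In that range, $g'$ changes by a bounded factor when $x$ changes by a factor of at most two. We verify (11) in three subregions.

- If $x\le3\ell$, the event $\sqrt c\,|\xi|>t/2$ contributes $O(e^{-2\beta t})$. On its complement, $\Omega\le Ce^{-Rt/3}$, so (5) gives $v'=v^\circ+O(e^{-2\beta t})$. Here the error $\tilde O(\varepsilon)$ is absorbed because $e^{-2\beta t}\ge\varepsilon^{1/2}$. Taylor expansion of $g(|v|)$ to second order gives (11).
- If $x>3\ell$ and $r\le a/4$, use Lemma 2(a), together with $\Delta_Mr=(k-1)/r+O(1)$ and $|\nabla^jr|\le Cr^{1-j}$ for $j\le3$.
- If $r>a/4$, the gradient of $\varepsilon^2g(r/\varepsilon)/\kappa$ is bounded in $C^2$, and the last statement of Lemma 2(a) applies.

By construction,
$$g''+\frac{k-1}xg'=\mp\Lambda(\varepsilon+x^{-2})g'-\kappa A_a\,e^{\mp\Lambda r}+o(\kappa).$$
Choose $\Lambda$ so that $c\Lambda/2$ exceeds the first error constant in (11) by $2$. Since $\varepsilon g'\ge\kappa/2$ for $r\le a/2$, this supplies the term $-\kappa\mathbf 1_{r\le a/2}$ in (10).

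It remains to treat $W-t_+$ and $B$. Both contribute $O(\varepsilon^\infty)$ when $r>a/2$. Elsewhere, $W-t_+$ contributes $O(e^{-2\beta t})$ by (8). The contribution of $B$ is at most
$$e^{-\beta t}\Big(1-\mathbb E\big[e^{-\beta(t'-t)};\ \sqrt c\,|\xi|\le T/2\ \big|\ X\big]\Big)\le-b_0e^{-\beta t}.$$
The last inequality holds for a fixed $b_0>0$, large $T$ and small $\varepsilon$, because $t'-t=\zeta+o(1)$ on the indicated event and $\mathbb Ee^{-\beta\zeta}>1$. For large $T$, the term $-\eta b_0e^{-\beta t}$ absorbs all the $O(e^{-2\beta t})$ errors. ∎

Let $\nu_\varepsilon$ be the law of $Z$ conditioned on being free. Define a measure $j_\varepsilon$ on each stratum by
$$\int_{S_i}\psi\,dj_\varepsilon=\frac1{\lambda_{k_i}F}\int_{C_i}\big(\psi\,(\rho/w_i)^{1/c}\big)(s(z))\,\pi_\varepsilon(dz).$$

**Proposition 5.** *The masses of $j_\varepsilon$ are bounded. Near each stratum, for small $\varepsilon$,*
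$$\int e^{-\beta|t|}\,d\nu_\varepsilon\le C\kappa,\qquad\nu_\varepsilon(x\le3\ell)\le\varepsilon^{1/2}.\tag{12}$$
*Every weak subsequential limit $(\nu,j)$ satisfies $\nu(S)=0$, $\nu(r\le a)\le Ca^k$ for small $a$, and*
$$\omega\,j(S)=\lim_{a\to0}\int A_a\,d\nu.\tag{13}$$

*Proof.* Apply (4) to $\varphi_\pm$, using Lemma 3 on captured states and Lemma 4 on free states. Divide by $\kappa F$. With $C_0=I[B]/I[W]$, we obtain
$$\begin{aligned}\pm\frac c2\Big[\omega j_\varepsilon(S)\big(1\pm C_0\eta+o(1)\big)&-\int A_ae^{\mp\Lambda r}d\nu_\varepsilon\Big]\\&\ge\nu_\varepsilon(r\le a/2)+\frac b\kappa\int e^{-\beta|t|}d\nu_\varepsilon-o(1).\end{aligned}$$
Take the lower sign, $a=a_0$ and a fixed $\eta<1/C_0$. This bounds $j_\varepsilon(S)$ and gives the first inequality in (12). The second follows because $e^{-\beta|t|}\ge\varepsilon^{1/4}$ when $x\le3\ell$.

Now let $\varepsilon\to0$ along the subsequence, and then let $\eta\to0$. The two signs give
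$$e^{-\Lambda a}\int A_a\,d\nu\ \le\ \omega j(S)\ \le\ e^{\Lambda a}\int A_a\,d\nu-\frac2c\,\nu(r<a/2).$$
These inequalities imply (13) and $\nu(r<a/2)\le Ca$, so $\nu(S)=0$. Finally, $A_a\ge a^{-k}/C$ on an annulus whose radii are fixed multiples of $a$. Summing over a geometric sequence of such annuli gives $\nu(r\le a)\le Ca^k$. ∎

Strata of codimension one act as boundaries for the free state. Let $\Sigma$ be their union. Let $\mathcal D$ be the class of continuous functions on $M$ that are smooth off $\Sigma$ and smooth up to $\Sigma$ from each local side. For $\varphi\in\mathcal D$, let $\partial\varphi$ be the sum of its two normal derivatives, each pointing away from $\Sigma$. Thus $\partial\varphi=0$ for smooth $\varphi$.

**Proposition 6.** *Every subsequential limit satisfies*
$$\int\mathcal L\varphi\,d\nu+\frac c2\int_\Sigma\partial\varphi\,dj=0\tag{14}$$
*for all $\varphi\in\mathcal D$ that are constant on each component of $\Sigma$. If $c>1$, then (14) holds for all $\varphi\in\mathcal D$. If $c\le1$, then there are constants $\alpha_i\ge0$ such that*
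$$j|_{S_i}=\alpha_i\,(\rho w_i)^{1/c}\,\mathrm{vol}_{S_i}\qquad\text{for every }i.\tag{15}$$

*Proof.* By a partition of unity, the first assertion reduces to three kinds of function.

*Smooth functions that are constant near every stratum.* Here $\mathcal G\varphi$ vanishes near the strata. Equation (14) follows from (4) and Lemma 2(a).

*Smooth functions supported near a stratum with $k\ge2$.* Let $\theta_a=\theta(\log r/\log a)$, where $\theta$ is smooth, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$. The previous case applies to $\theta_a\varphi$. The difference $\mathcal L(\theta_a\varphi)-\theta_a\mathcal L\varphi$ is supported in $a^2\le r\le a$ and is bounded by
$$\frac{C}{r^2|\log a|^2}+\frac C{|\log a|}\Big(\frac{k-2}{r^2}+\frac1r\Big).$$
Its $\nu$-integral tends to zero as $a\to0$, by the tube bound in Proposition 5.

*One-sided functions near a stratum with $k=1$.* Let $\psi$ be smooth and supported in a small ball centered on $S$. Let $\varphi=\psi r$ on one side of $S$ and $\varphi=0$ on the other. Apply (4) to the function $\Phi$ that equals $\varepsilon\psi W(t)$ at free states on the first side and vanishes elsewhere. Divide by $\varepsilon^2F$, and recall that here $\kappa=\varepsilon$.

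By Lemma 3, captured states contribute $\frac c2\int\psi\,dj$ in the limit. On $r\ge a$, equation (8) and Lemma 2(a) give $\varepsilon^{-2}\mathcal G\Phi\to\mathcal L\varphi$ uniformly. On the other free states, we claim that
$$|\mathcal G\Phi|\le C\varepsilon^2+o(\varepsilon)\,e^{-\beta|t|}.$$

For $x>3\ell$, this holds because, on the first side, $\Phi=\psi\cdot(r+\text{const})+O(\varepsilon e^{-2\beta t})$ with a constant tending to zero. For $x\le3\ell$, freezing $\psi$ costs $\tilde O(\varepsilon^2)=o(\varepsilon)e^{-\beta|t|}$. The three-region estimates in the proof of Lemma 4 show that the mean increment of the one-sided function $W$ is $o(1)$ on $|t|\le T$ and $O(e^{-2\beta|t|})$ elsewhere. Since $T$ is arbitrary, the claim follows.

By (12), these states contribute at most $C\nu_\varepsilon(r<a)+o(1)$. Letting $\varepsilon\to0$ and then $a\to0$ proves (14).

For the remaining assertions, use $\varphi=(\psi\circ s)\chi_{a_0}(r)$, with $\psi$ smooth on $S$. Equations (4) and (12), with Lemma 2(a,c), give
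$$\int\mathcal L\varphi\,d\nu_\varepsilon+\lambda_k\left(\int_S(w/\rho)^{1/c}\,\mathcal L_S\psi\,dj_\varepsilon+o(1)\right)=o(1).$$
If $c>1$, then $\lambda_k\to0$, and (14) holds for this $\varphi$. Subtracting such functions reduces any member of $\mathcal D$ to one that vanishes on $\Sigma$.

If $c\le1$, then $\lambda_k\to\infty$, so $(w/\rho)^{1/c}j$ annihilates the range of $\mathcal L_S$. It is therefore a multiple of $w^{2/c}\mathrm{vol}_S$, which is (15). ∎

### 2.5 Emergent selection by dimension

We first define the probability density $\nu_c$ that will describe the free state. If $c>1$, or $\Sigma$ is empty, or $d=1$, set
$$\nu_c=\rho^{2/c}\Big/\int_M\rho^{2/c}.\tag{16}$$

In the remaining case, the strata in $\Sigma$ prescribe boundary values. We solve Dirichlet problems on the manifold obtained by cutting $M$ along $\Sigma$. For $S_l\subset\Sigma$, let $h_l$ solve $\mathcal Lh_l=0$, with value $1$ on $S_l$ and $0$ on the rest of $\Sigma$. For strata in $\Sigma$, put
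$$Q_{il}=\int_{S_i}(\rho w_i)^{1/c}\,\partial h_l .$$
The rows of $Q$ sum to zero, and its off-diagonal entries are nonnegative. By Hopf's lemma, an off-diagonal entry is positive whenever the two strata border a common component of $M\setminus\Sigma$. Since $M$ is connected, $Q$ is an irreducible Markov generator.

Thus $Q$ has a positive left null vector $(\gamma_i)$, unique up to scale. Let $f$ solve $\mathcal Lf=0$ off $\Sigma$, with $f=\gamma_i(w_i/\rho)^{1/c}$ on $S_i\subset\Sigma$. Set $\nu_c=f\rho^{2/c}$, choosing the scale so that its integral is one. In every case $\nu_c$ is continuous and positive.

**Theorem 7.** *Let $\mu$ be as in Section 2.1, and fix $c>0$. The following hold as $\varepsilon\to0$.*

*(i) Conditioned on being free, $Z$ converges in law to $\nu_c\,\mathrm{vol}_M$.*

*(ii) For every stratum,*
$$\frac1F\int_{C_i}(\rho/w_i)^{1/c}(s(z))\,\pi_\varepsilon(dz)\ \sim\ \lambda_{k_i}\int_{S_i}\nu_c .$$
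*In particular, $\pi_\varepsilon(C_i)/F\asymp\varepsilon^{k_i(1-1/c)}\ell^{(1+1/c)/2}$.*

*(iii) Put $\alpha_i=\int_{S_i}\nu_c\big/\int_{S_i}(\rho w_i)^{1/c}$. The stationary laws of $Y$, $X$ and $Z$ converge weakly to the probability measure proportional to*
$$\begin{cases}\rho^{2/c}\,\mathrm{vol}_M,&c>1,\\[4pt] \displaystyle\sum_ik_i\,\alpha_i\,w_i^2\,\mathrm{vol}_{S_i},&c=1,\\[4pt] \displaystyle\sum_{i:\ k_i=\max_lk_l}\alpha_i\,w_i^{2/c}\,\mathrm{vol}_{S_i},&c<1.\end{cases}$$

*Proof.* Take a subsequential limit $(\nu,j)$. In the cases covered by (16), Proposition 6 gives $\int\mathcal L\varphi\,d\nu=0$ for every smooth $\varphi$. Hence $\nu=\nu_c\mathrm{vol}_M$.

In the remaining case, apply (14) to each $h_l$ and use (15). The coefficients in (15) belonging to $\Sigma$ form a left null vector of $Q$. So $j|_\Sigma=\theta\,\nu_c\mathrm{vol}_\Sigma$ for some constant $\theta\ge0$.

For $g\in C_c^\infty(M\setminus\Sigma)$, solve $\mathcal L\varphi=g$ with $\varphi=0$ on $\Sigma$. Since $\mathcal L=\frac c2\rho^{-2/c}\operatorname{div}(\rho^{2/c}\nabla\,\cdot\,)$, equation (14) and Green's identity give
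$$\int g\,d\nu=-\frac{c\theta}2\int_\Sigma\nu_c\,\partial\varphi=\theta\int_Mg\,\nu_c .$$
As $\nu$ is a probability measure with $\nu(\Sigma)=0$, we obtain $\theta=1$ and $\nu=\nu_c\mathrm{vol}_M$. This proves (i).

Continuity of $\nu_c$ turns (13) into $j(S_i)=\int_{S_i}\nu_c$, which proves (ii).

If $c>1$, all the $\lambda_{k_i}$ tend to zero. Then $F\to1$, and (iii) follows from (i). If $c\le1$, part (ii) identifies the constants in (15) with the stated $\alpha_i$. Therefore
$$\frac{\pi_\varepsilon|_{C_i}}{\lambda_{k_i}F}\longrightarrow\alpha_i\,w_i^{2/c}\,\mathrm{vol}_{S_i}.$$
For $c<1$, the $\lambda_k$ diverge and the largest codimension dominates. For $c=1$, Spitzer's formula reduces (3) to $\lambda_k=2k\ell$. This gives (iii) for $Z$. Finally, $Y-X$ and $X-Z$ tend to zero in probability by Lemma 1 and its proof. ∎

One might try to restore the waking distribution by tuning the noise level along with the timestep. This also fails, unless the diffuse density is uniform or the noise ratio degenerates.

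**Corollary 8.** *For no fixed $c>0$ does $\pi_\varepsilon$ converge to $\mu$. If $\rho$ is nonconstant, convergence to $\mu$ also fails along every sequence with $\varepsilon\to0$ and noise ratios $c_\varepsilon\to c\in(0,\infty)$.*

*Proof.* Each limit in Theorem 7(iii) omits a component of $\mu$, which proves the first assertion.

For the second, suppose that $\pi_\varepsilon\to\mu$. Test (4) with smooth functions supported away from the strata. Lemma 2(a) gives $(c/2-1)\Delta_M\rho=0$ there, and hence on all of $M$ by continuity. As $\rho$ is nonconstant, $c=2$.

The proofs through Proposition 5 apply when $c_\varepsilon\to2$. We build $W$ and $B$ with variance $2$, and evaluate $\lambda_k$ and $(\rho/w)^{1/c}$ at $c_\varepsilon$. The rescaled noise increments have the same limit law, and the dominating bounds are uniform for $c_\varepsilon$ near $2$. Now $\lambda_{k_i}\to0$, so the captured mass vanishes. Every limit of $\nu_\varepsilon$ also gives the strata zero mass. This contradicts $\mu(S_1)>0$. ∎

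## 3 Consequences for two tasks

**Head direction estimation.** Let $M$ be a ring. Suppose that the head rests in one direction for a fraction $q\in(0,1)$ of waking time, and is otherwise distributed uniformly in neural arc length. By Theorem 7(ii), the quiescent odds of the resting direction satisfy
$$\frac{\pi_\varepsilon(C_1)}F\sim\begin{cases}\dfrac q{1-q}\,\log\dfrac1{\sigma^2\Delta t},&c=1,\\[10pt] C\sqrt{\dfrac q{1-q}}\;(\sigma^2\Delta t)^{1/4}\Big(\log\dfrac1{\sigma^2\Delta t}\Big)^{3/4},&c=2,\end{cases}$$
where $C$ depends only on the length of the ring. The two noise levels thus have opposite limits. With unchanged noise, the network represents the resting direction almost always. With doubled noise, it almost never does.

**Spatial position estimation.** Let $M$ be a two-dimensional torus containing one closed route and one nest off the route. Take all densities to be constant in the neural metric, so that $\nu_c$ is constant. At $c=1$, each stratum is then reactivated in proportion to its waking time multiplied by its codimension. For example, Theorem 7 gives the following limiting time budgets.

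| | Nest | Route | Exploration |
|---|---|---|---|
| Waking | 60% | 30% | 10% |
| Quiescent, $c<1$ | 100% | 0 | 0 |
| Quiescent, $c=1$ | 80% | 20% | 0 |
| Quiescent, $c>1$ | 0 | 0 | 100% |

## 4 Discussion

For waking distributions of the form (1), we have found the small-timestep limit of greedily optimal reactivation at every fixed noise level. Two exponents govern it. Within a surviving component, the state moves by small increments, and the waking density is raised to the Langevin power $2/c$. Leaving a stratum takes one large increment, and the waking contrast is raised to the power $1/c$. Doubled noise is correct for the first mechanism, while unchanged noise is correct for the second up to a logarithm.

The discrepancy comes from replacing a posterior draw by its mean plus isotropic noise. If the network instead drew $X$ from the posterior and used $c=1$, it would be a Gibbs sampler preserving $\mu$ at every timestep (Bengio et al., 2013).

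The scope of the result is limited in three ways. First, it concerns the exact greedy update (2), and we make no claim that trained networks implement that update at the scale $\varepsilon$. Second, it describes stationary behavior in a limit that can be approached slowly, as the rates in Section 3 show. Third, it excludes arena walls, routes with endpoints, and intersecting routes, each of which would require a further local analysis.

Within this scope, the theorem gives a prediction that distinguishes emergent denoising from faithful generative replay. Raising quiescent noise above its waking level should move reactivation away from resting places and stereotyped routes, and toward states visited during diffuse exploration.
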